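# Galois groups and general convergence of Block-Newton and Block Inexact-Newton methods for reducible rational systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reducible system of rational equations, with one complex unknown per block, defines an algebraic function of its data. We ask which algebraic functions can be computed in this way by block iterations that use no line search and converge to nonsingular solutions from a dense set of data and initial points. The system may be chosen freely. For the Block-Newton method, they are exactly the functions with solvable Galois group. For rational Block Inexact-Newton methods whose forcing terms at the limit are uniformly bounded away from one, they are exactly those whose Galois group has only cyclic groups and $A_5$ as composition factors, and Halley steps suffice. The answers are the same whether one performs one iteration per block, performs several, or solves each block before the next. In this sense the general quintic is solved by a Block-Halley method and by no Block-Newton method, and the general sextic is solved by no method of the class.

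**Keywords.** Reducible systems, Inexact-Newton methods, Halley's method, general convergence, Galois group. AMS: 65H10, 65H04, 37F10

## 1 Introduction

This paper deals with systems of the form

$$
\begin{array}{l}F_1(v,x_1)=0,\\ F_2(v,x_1,x_2)=0,\\ \quad\vdots\\ F_m(v,x_1,\dots,x_m)=0,\end{array}\tag{1}
$$

where $v\in\mathbb C^N$ is a vector of data, each $x_i$ is a complex unknown and each $F_i$ is a rational function. A formula by radicals is a system of this kind. The Block-Newton method of Dennis, Martínez and Zhang [4] sweeps through (1) repeatedly, applying Newton steps to the $i$-th equation with the latest values of the preceding unknowns. Krejić and Martínez [8] proved that local convergence survives when the steps satisfy only the Inexact-Newton criterion of [3]. They presented the inexact theory as a completion of the exact one, and they closed by discussing whether each block should receive one iteration or several.

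Near a nonsingular solution these choices affect only the speed. Our question is whether they also affect *what can be computed*. Suppose that a root of a polynomial $P(v,z)$ is wanted, and that we may write down any system (1), of any length, whose last unknown is such a root. When can the system be chosen so that the block iteration converges from essentially every initial point? Does an inexact method ever succeed where the exact one cannot?

The relevant notion, general convergence, is due to Smale [15]. McMullen [10] proved that no rational iteration in one variable is generally convergent for polynomials of degree four or more. The closest earlier work is that of Doyle and McMullen [5] on *towers*, in which arbitrary rational iterations are run one after another, each to its limit. They proved that a tower exists precisely when the Galois group is *nearly solvable*, that is, when each composition factor is cyclic or $A_5$. Their solution of the quintic uses a specially constructed map of degree 11. Complex conjugation [14] and randomization [16] remove the obstruction. Iterations with coupled unknowns have been proposed for the sextic [2], while those of Weierstrass and Ehrlich–Aberth are not generally convergent [6, 13].

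A tower corresponds to solving each block before the next. The theorem of [5] does not cover sweeps, in which all the unknowns move together, and it does not say which classical steps suffice. We settle both points for methods that converge to nonsingular solutions, with forcing terms at the limit bounded by a fixed $\eta<1$.

1. A generally convergent Block-Newton method exists if and only if the Galois group of $P$ is solvable. Damping does not enlarge this class, nor do König steps of even order.
2. A generally convergent rational Block Inexact-Newton method exists if and only if the group is nearly solvable. Halley steps, whose forcing terms tend to zero, are then enough.
3. Neither answer depends on the number of iterations per block.

So the Abel–Ruffini–Galois theorem also describes the reach of Newton's method, although the equations in (1) need not be radicals. To our knowledge, the necessity in the first statement and the sufficiency of Halley's method are new even for towers. The difference between the two methods comes from a parity condition.

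Section 2 defines the methods and collects the tools. Section 3 proves that the conditions on the group are necessary, and Section 4 that they are sufficient. Section 5 discusses the scope of the results.

## 2 Rational Block Inexact-Newton methods

Let $K_0=\mathbb C(v)$. Let $P\in\mathbb C[v,z]$ be irreducible and of positive degree in $z$, and let $\Gamma$ be its Galois group over $K_0$. Solvable groups and nearly solvable groups both form classes closed under subgroups, quotients and extensions.

As in [8], we write $\bar x_i=(x_1,\dots,x_i)$ and $J_i=\partial F_i/\partial x_i$, and we assume $J_i\not\equiv0$. A rational function is *defined* at a point if its denominator, in lowest terms, does not vanish there. A *method* consists of a system (1) and rational functions $\theta_i(v,\bar x_i)$. Its $i$-th step is

$$T_i(v,\bar x_i)=x_i-(1-\theta_i)\,F_i/J_i.\tag{2}$$

Since $J_i\cdot(T_i-x_i)=-F_i+\theta_iF_i$, this is an Inexact-Newton step with forcing term $|\theta_i|$. Every rational step can be written in the form (2).

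The *Newton step* has $\theta_i=0$. A *damped Newton step* has $\theta_i$ independent of $x_i$. The *König step of order* $q\ge2$ is

$$T_i=x_i+(q-1)\,\frac{(1/F_i)^{(q-2)}}{(1/F_i)^{(q-1)}},\tag{3}$$

with derivatives taken in $x_i$. For $q=2$ this is Newton's step. For $q=3$ it is *Halley's step*, which has $\theta_i=F_iJ_i'/(F_iJ_i'-2J_i^2)$.

Fix $p\in\{1,2,\dots,\infty\}$. If $p$ is finite, $x_i^{k+1}$ is obtained from $x_i^k$ by $p$ applications of $T_i(v,\bar x_{i-1}^{k+1},\cdot)$, for $i=1,\dots,m$. The case $p=1$ is the algorithm BIN of [8]. If $p=\infty$, there is a single sweep in which each block is iterated to its limit, and the result is the limit of the process.

We call $(v,x^*)$ a *regular solution* if, for all $i$, the functions $F_i$ and $\theta_i$ are defined there, $F_i=0$ and $J_i\ne0$. At such a point $T_i$ is defined, and

$$T_i=x_i^*,\qquad \partial T_i/\partial x_i=\theta_i.\tag{4}$$

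We say that the method **solves** $P$ if there are $\eta<1$ and a dense set of pairs $(v,x^0)\in\mathbb C^N\times\mathbb C^m$ for which the following hold.

**(G1)** All the steps are defined, and the process converges to a regular solution $(v,x^*)$.

**(G2)** $|\theta_i(v,\bar x_i^*)|\le\eta$ for $i=1,\dots,m$.

**(G3)** $P(v,x_m^*)=0$.

Conditions (G1) and (G2) place the limit within the local theory of [8]. For Newton and Halley steps, (G2) follows from (G1).

Three known results will be used. The first is McMullen's rigidity theorem [10]. The second is classical; see [12, §§8, 19] and [11, Chapter 3].

**Lemma 1** *Let $R_w$ be an algebraic family of rational maps of constant degree at least 2, parametrized by an irreducible quasi-projective variety. If the periods of the attracting cycles are bounded over the family, then either all the $R_w$ are Möbius conjugate, or they are Lattès maps, which have no attracting cycles.*

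**Lemma 2** *Let $R$ be a rational map of degree at least 2.*

*(a) If $R(0)=0$ and $\lambda=R'(0)$ satisfies $0<|\lambda|<1$, there is a critical point $c$ such that $\lambda^{-k}R^k(c)$ has a finite nonzero limit.*

*(b) Let $\mathcal A$ be a nonempty set of attracting fixed points. If every critical point is attracted to $\mathcal A$ or is mapped to a repelling fixed point, then the basin of $\mathcal A$ is open and has full measure.*

The only nonsolvable finite subgroup of $PGL_2(\mathbb C)$, up to conjugacy, is the icosahedral group $\mathcal I\cong A_5$. Its orbits on the sphere have 12, 20, 30 or 60 points. In Klein's coordinates [7], its invariant field is generated by

$$t(z)=\frac{1728\,z^5(z^{10}+11z^5-1)^5}{(-z^{20}+228z^{15}-494z^{10}-228z^5-1)^3}.$$

The fibres of $t$ are the orbits of $\mathcal I$. The function is ramified only over $0$, $1$ and $\infty$, with local degrees 5, 2 and 3. Its twelve zeros, which include $0$ and $\infty$, are called *vertices*. The third result is due to Klein; see [5, 7].

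**Lemma 3** *Let $K\supset\mathbb C$ be a field and $L/K$ a Galois extension with group $A_5$. There are an extension $K'/K$ of degree at most 2 and an element $y$ such that $LK'=K'(y)$ and the conjugates of $y$ over $K'$ are the 60 elements $\gamma(y)$, $\gamma\in\mathcal I$.*

We also need a way of confining the first blocks while a later one is examined.

**Lemma 4** *Let $w=(v,\bar x_i^*)$ be a regular solution of the first $i$ equations, with $|\theta_j|<1$ there for $j\le i$. Every neighborhood of $w$ contains a closed polydisc $B_0\times\dots\times B_i$, centred at $w$, such that $T_j$ is defined on $B_0\times\dots\times B_j$ and maps it into $B_j$ for $1\le j\le i$.*

*Proof.* The case $i=0$ is trivial. For $i>0$, (4) shows that $T_i(v,\bar x_{i-1}^*,\cdot)$ maps any small closed disc $B_i$ about $x_i^*$ into its interior. This remains true in a neighborhood of $(v,\bar x_{i-1}^*)$, inside which we choose the other factors by induction. $\square$

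We call such a polydisc a *trap*. For every $p$, if $(v,\bar x_i^0)$ lies in a trap, then the first $i$ components of the process, and their limits, stay in it.

## 3 Necessary conditions

The first part of the next lemma is the Galois argument of [5]. The second part is what separates Newton's method from Halley's. Like the study of König maps in [1], it relies on the multipliers at the fixed points.

**Lemma 5** *Let $K$ be the function field of an irreducible variety. Let $R\in K(z)$ have degree at least 2, and suppose that its specializations on a dense Zariski open set are all conjugate to one map $R_0$. Then the finite fixed points of $R$ lie in a Galois extension $E/K$ whose group is a finite subgroup of $PGL_2(\mathbb C)$. This group is solvable if*

$$R(z)=z-h\,g(z)/g'(z),\tag{5}$$

*where $g\in K(z)$ is nonconstant and $h\in K$ is not an even integer.*

*Proof.* The variety of pairs $(w,M)$ with $MR_w=R_0M$ dominates the parameter space. Hence $MR=R_0M$ for some $M\in PGL_2(\overline K)$. For $\sigma\in\mathrm{Gal}(\overline K/K)$, the transformation $\rho(\sigma)=M\sigma(M)^{-1}$ commutes with $R_0$. It therefore permutes the points of each period of $R_0$, which form finite subsets of $\mathbb P^1(\mathbb C)$. So it belongs to the finite group $\mathrm{Aut}(R_0)\subset PGL_2(\mathbb C)$, and

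$$\rho(\sigma\tau)=\rho(\sigma)\,\sigma(\rho(\tau))=\rho(\sigma)\rho(\tau).$$

Let $E$ be the fixed field of $\ker\rho$. Then $M$ is defined over $E$. So are the fixed points of $R$, which are the images under $M^{-1}$ of those of $R_0$.

Now assume (5), and suppose that the image of $\rho$ is icosahedral. If $R(\infty)=\infty$, then $M(\infty)$ is a fixed point of $R_0$. It lies in $\mathbb P^1(\mathbb C)$, so $\sigma(M)(\infty)=M(\infty)$, and every $\rho(\sigma)$ fixes it. This is impossible for an icosahedral group. Thus $R(\infty)\neq\infty$.

Over $\overline K$, write $g'/g=\sum_j\mu_j/(z-a_j)$, with distinct $a_j$ and nonzero integers $\mu_j$. Put $n=\sum_j\mu_j$. If $n=0$, then $g/g'$ has a multiple pole at infinity, and $R(\infty)=\infty$. So $n\neq0$ and $R(z)=(1-h/n)z+O(1)$ at infinity. It follows that

$$h=\sum_j\mu_j.$$

The fixed points of $R$ are exactly the $a_j$, with multipliers $1-h/\mu_j$. The image of $\rho$ permutes the points $M(a_j)$ and preserves multipliers, so $\mu_j$ is constant on each orbit. Every orbit has an even number of points. Hence $h$ is an even integer, a contradiction. $\square$

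For finite $p$, the $i$-th block never sees the exact limits of the earlier ones. An attracting cycle of its limiting map could then be harmless, because it might contain a point of indeterminacy of $T_i$. The main step in the next proof shows that this can happen for only finitely many periods.

**Theorem 1** *If a method solves $P$ for some $p\in\{1,2,\dots,\infty\}$, then $\Gamma$ is nearly solvable. If, in addition, each block uses a Newton step, a damped Newton step or a König step of even order, then $\Gamma$ is solvable.*

*Proof.* By the Implicit Function Theorem, the regular solutions form a smooth quasi-projective variety that projects locally biholomorphically to $\mathbb C^N$. It has finitely many components, each of dimension $N$. The limits in (G1) lie over a dense set of data, so they are Zariski dense in some component $W$. Thus $P(v,x_m)=0$ on $W$, and (G2) holds at some point of $W$. Let $\xi_i$ be the function $x_i$ on $W$, and put $K_i=K_0(\xi_1,\dots,\xi_i)$.

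*Step 1. Each $\theta_i$ is constant on $W$, of modulus at most $\eta$.* Assume this for $j<i$. If $\theta_i$ were nonconstant on $W$, it would omit only finitely many values, and so $\eta<|\theta_i|<1$ at some point of $W$. By Lemma 4 there would be a trap on which $|\theta_i|>\eta$. No process starting in it satisfies both (G1) and (G2), which contradicts density. So $\theta_i$ is constant, and its modulus is at most $\eta$ because (G2) holds somewhere on $W$.

*Step 2. The limiting map of a block.* Fix $i$ and let

$$R(z)=T_i(v,\xi_1,\dots,\xi_{i-1},z)\in K_{i-1}(z).$$

By (4) and Step 1, $\xi_i$ is a fixed point of $R$ with multiplier of modulus less than 1. If $\deg R\le1$, then $R$ is not the identity, so $[K_i:K_{i-1}]\le2$, and we put $E_i=K_i$. In Steps 2 and 3 we assume from now on that $\deg R\ge2$.

Write $T_i=Q_1/Q_2$ in lowest terms, and let $D$ be the larger of the degrees of $Q_1,Q_2$ in $x_i$. The projection of $W$ to the coordinates $w=(v,\bar x_{i-1})$ contains a smooth dense Zariski open subset $U$ of its closure, on which $Q_2(w,\cdot)\not\equiv0$ and $R_w$ has constant degree.

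A *hole* of $w\in U$ is a common zero on the sphere of $Q_1(w,\cdot)$ and $Q_2(w,\cdot)$, regarded as binary forms of degree $D$. Each $w$ has at most $D$ holes. If $z$ is not a hole, then $T_i$ is a holomorphic map into the sphere on a neighborhood of $(w,z)$ in $\mathbb C^{N+i-1}\times\mathbb P^1$, with value $R_w(z)$ at that point.

Put $p'=p$ if $p$ is finite, and $p'=1$ otherwise. We claim that every attracting cycle of $R_w$ of period $n>p'$ contains a hole. If one does not, choose small disjoint closed discs $\Delta_j$, $j\in\mathbb Z/n$, about its points, with $R_w(\Delta_j)\subset\operatorname{int}\Delta_{j+1}$. By Step 1 and Lemma 4, there is a trap about $w$ such that $T_i(w',\Delta_j)\subset\Delta_{j+1}$ for all $w'$ in it. Start the process in this trap, with $x_i^0\in\Delta_0$. For finite $p$, each sweep advances $x_i^k$ by $p$ discs, so it cannot converge. For $p=\infty$, the inner limit does not exist. Thus (G1) fails on an open set, and the claim is proved.

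*Step 3. Rigidity.* Let $Y_n$ be the constructible set of those $w\in U$ that have a hole of exact period $n$ under $R_w$. Suppose that some $R_w$ has an attracting cycle of period $n>p'$. The cycle persists for nearby parameters, so $Y_n$ has interior in $U$ by Step 2. Being constructible, $Y_n$ then contains a dense Zariski open subset of $U$. If this happened for $D+1$ values of $n$, some $w$ would have $D+1$ holes.

The periods of the attracting cycles are therefore bounded. Each $R_w$ has an attracting fixed point, so by Lemma 1 all the $R_w$ are conjugate. By Lemma 5, $\xi_i$ lies in a Galois extension $E_i/K_{i-1}$ with nearly solvable group.

For the special steps in the statement, put $f=F_i(v,\xi_1,\dots,\xi_{i-1},\cdot)$, which has a simple zero at $\xi_i$. A Newton or damped Newton step gives (5) with $g=f$ and $|1-h|\le\eta<1$. A König step of even order $q$ gives (5) with $g=1/(1/f)^{(q-2)}$ and $h=q-1$. In neither case is $h$ an even integer, so $\mathrm{Gal}(E_i/K_{i-1})$ is solvable.

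*Step 4. Conclusion.* Let $\Omega_0=K_0$, and let $\Omega_i\supset K_i$ be the Galois closure of $\Omega_{i-1}E_i$ over $K_0$. Then $\mathrm{Gal}(\Omega_i/\Omega_{i-1})$ embeds in a product of copies of $\mathrm{Gal}(E_i/K_{i-1})$. Hence $\mathrm{Gal}(\Omega_m/K_0)$ is nearly solvable, and it is solvable for the special steps. The irreducible polynomial $P$ has the root $\xi_m$ in $\Omega_m$, so $\Gamma$ is a quotient of this group. $\square$

## 4 Generally convergent methods

During the sweeps, each block is driven by a convergent sequence of rational maps. The first lemma says that, in the cases we need, almost everywhere convergence is inherited from the limit map. Its proof adapts the familiar argument based on Koebe's theorem and density points (compare [9]).

**Lemma 6** *Let $R_k$ be nonconstant rational maps converging uniformly on the sphere to a map $R$ of degree at least 2. Let $\mathcal A\subset\mathbb C$ be a set of attracting fixed points of $R$. Assume that either*

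*(i) every critical point of $R$ is attracted to $\mathcal A$, or*

*(ii) $R_k$ and $R$ are the Newton maps of $z^\ell-a_k$ and $z^\ell-a$, where $a_k\to a\ne0$, and $\mathcal A$ is the set of $\ell$-th roots of $a$.*

*Then, for almost every $z_0$, the sequence $z_{k+1}=R_k(z_k)$ converges to a point of $\mathcal A$.*

*Proof.* In case (ii), the critical points of each map are its roots, which are fixed, and possibly $0$, which is sent to the repelling fixed point $\infty$. So in both cases the basin $\mathcal B$ of $\mathcal A$ under $R$ has full measure, by Lemma 2(b).

Let $X_k$ be the set of points whose orbit, started at time $k$, does not converge to a point of $\mathcal A$. By uniform convergence and contraction near $\mathcal A$, any compact subset of $\mathcal B$ is disjoint from $X_k$ for all large $k$. Hence the spherical area of $X_k$ tends to zero.

Choose a compact set $C\subset\mathcal B$ with $R(C)\subset\operatorname{int}C$, whose interior contains $\mathcal A$ and the critical values of $R$ that lie in $\mathcal B$. Put $C'=C$ in case (i) and $C'=C\cup\{\infty\}$ in case (ii). Take $k_0$ so large that, for $k\ge k_0$, the map $R_k$ sends $C$ into $C$ and $C'$ into $C'$, its critical values lie in $C'$, and $X_k$ misses a fixed neighborhood of $C$. Then all the critical values of $\Phi_k=R_{k-1}\circ\dots\circ R_{k_0}$ lie in $C'$.

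Let $z\in X_{k_0}$ and $z_k=\Phi_k(z)\in X_k$. In case (ii) we discard the countably many $z$ whose orbit hits $\infty$. The remaining orbits lie outside a fixed neighborhood of $\infty$ infinitely often, since the $R_k$ fix $\infty$ and expand uniformly near it. Now pass to a Möbius coordinate in which the complement of $C$ is bounded. There is $r>0$ such that the disc $D(z_k,2r)$ misses $C'$ for infinitely many $k$.

For these $k$, let $\psi_k$ be the univalent branch of $\Phi_k^{-1}$ on that disc with $\psi_k(z_k)=z$. Its image misses $C$, so the numbers $s_k=r|\psi_k'(z_k)|/4$ are bounded. By Koebe's theorems, $\psi_k(D(z_k,r))$ contains $D(z,s_k)$, and $|\psi_k'|\le12|\psi_k'(z_k)|$ on $D(z_k,r)$. Therefore

$$\operatorname{area}\big(X_{k_0}\cap D(z,s_k)\big)\le(48/r)^2\,s_k^2\operatorname{area}(X_k)=o(s_k^2).$$

If $\liminf s_k=0$, then $z$ is not a density point of $X_{k_0}$. Otherwise $X_{k_0}$ has measure zero near $z$, with the same conclusion. So $X_{k_0}$ is a null set, and so is its preimage $X_0$ under a nonconstant rational map. $\square$

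We turn to Halley's map of a rational function $f$. With $\varphi=1/f$, it is

$$H[f](z)=z-\frac{2ff'}{2f'^2-ff''}=z+\frac{2\varphi'}{\varphi''}.$$

Where $f'\neq0$, the point $H[f](z)$ is the zero of the Möbius map that has the same 2-jet as $f$ at $z$. Consequently, for any Möbius map $M$,

$$H[f\circ M]=M^{-1}\circ H[f]\circ M.\tag{6}$$

Doyle and McMullen point out (6) as one source of maps with symmetry [5, §5]. What we need is a symmetric Halley map that also converges. Differentiation gives

$$H[f]'(z)=-\tfrac12\,\big(H[f](z)-z\big)^2\,Sf(z),\tag{7}$$

where $Sf$ is the Schwarzian derivative. In particular, for $a\ne0$ the map

$$H[z^\ell-a]=z\,\frac{(\ell-1)z^\ell+(\ell+1)a}{(\ell+1)z^\ell+(\ell-1)a}\tag{8}$$

has the $\ell$ roots as double critical points. Since its degree is $\ell+1$, it has no other critical points.

Put $H_\varepsilon=H[t-\varepsilon]$. By (6), this map commutes with $\mathcal I$. We first use a reflection symmetry to control the critical points of $H_0$, and then split the multiple zeros of $t$ without losing that control.

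**Lemma 7** *There is $\varepsilon\in\mathbb C\setminus\{0,1\}$ such that every critical point of $H_\varepsilon$ is attracted to a zero of $t-\varepsilon$.*

*Proof.* *Step 1. The critical points.* Let $\varepsilon\ne1$. A point where $t$ has local degree $e\ge2$ is fixed by $H_\varepsilon$. Its multiplier is $(e-1)/(e+1)$ if $t=\varepsilon$ there, and $(e+1)/(e-1)$ otherwise. Such a point is not critical. A simple zero of $t-\varepsilon$ is a superattracting fixed point. Any other point is not fixed, so by (6) and (7) it is critical exactly when $St$ vanishes there. We call these last critical points *free*. They do not depend on $\varepsilon$, as long as $\varepsilon$ is small.

The inverse of $t$ is the Schwarz triangle function with exponents $\frac15,\frac12,\frac13$ at $0,1,\infty$. Its Schwarzian derivative is

$$\frac{1-\frac1{25}}{2t^2}+\frac{1-\frac14}{2(t-1)^2}+\frac{\frac1{25}+\frac14-\frac19-1}{2t(t-1)}=\frac{800t^2-989t+864}{1800\,t^2(t-1)^2}.$$

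The numerator has two nonreal conjugate roots. Since $t$ has real coefficients, the free critical points form two orbits of $\mathcal I$, which are exchanged by complex conjugation.

*Step 2. The map $H_0$.* The vertex $0$ is fixed, with multiplier $2/3$. By Lemma 2(a), there is a critical point $c$, necessarily free, such that

$$(3/2)^kH_0^k(c)\to b\neq0.$$

As $H_0$ has real coefficients, the same holds for $\bar c$, with limit $\bar b$. Neither orbit meets a vertex. By symmetry, it suffices to find a small $\varepsilon\ne0$ for which $H_\varepsilon$ attracts both $c$ and $\bar c$ to zeros of $t-\varepsilon$.

*Step 3. Three estimates.* Write $\varepsilon=1728\,\delta^5$. First, we have

$$H_\varepsilon(z)=z+2\Big(\frac{t''}{t'}-\frac{2t'}{t-\varepsilon}\Big)^{-1}.$$

The bracket differs from its value at $\varepsilon=0$ by $-2\varepsilon t'/(t(t-\varepsilon))$. Hence $H_\varepsilon\to H_0$ locally uniformly away from the vertices.

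Second, near $0$ the function $t$ equals $1728z^5$ times a holomorphic function of $z^5$ with value 1 at the origin. So $H_\varepsilon(z)/z$ is a holomorphic function of $z^5$ and $(\delta/z)^5$ near $(0,0)$, with value $2/3$ there. Thus, when $|z|$ and $|\delta/z|$ are small,

$$H_\varepsilon(z)=\tfrac23\,z\,\exp\!\big(O(|z|^5+|\delta/z|^5)\big).\tag{9}$$

Third, $(t(\delta u)-\varepsilon)/\varepsilon\to u^5-1$ as $\delta\to0$. Let $\mathcal B$ be the basin of the fifth roots of unity under $H[u^5-1]$. By (8) and Lemma 2(b), it is open and dense, and it omits $0$, $\infty$ and the poles of that map. By (6), $H_\varepsilon(\delta u)/\delta\to H[u^5-1](u)$ uniformly on compact subsets of $\mathcal B$. By Hurwitz's theorem, $t(\delta u)-\varepsilon$ has a zero near each fifth root of unity. Therefore:

(∗) If $Y\subset\mathcal B$ is compact and $\delta\neq 0$ is small enough, every point of $\delta Y$ is attracted by $H_\varepsilon$ to a zero of $t-\varepsilon$.

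*Step 4. The choice of $\varepsilon$.* Take $\delta=(2/3)^n\zeta$, with $\zeta$ in the annulus $r<|\zeta|<4r$, and write

$$z_k=H_\varepsilon^k(c)=b\,(2/3)^k\,e^{E_k}.$$

We claim that $|E_n|\le1/10$ on the annulus, if $r$ is a small fixed number and $n$ is large.

Fix a large $k_0$. By Step 2 and the first estimate, we may take $|E_{k_0}|\le1/20$ for all large $n$, uniformly in $\zeta$. If $k_0\le k<n$ and $|E_k|\le1/10$, then

$$|z_k|\le2|b|\,(2/3)^k,\qquad|\delta/z_k|\le\frac{8r}{|b|}\,(2/3)^{n-k}.$$

So (9) gives

$$|E_{k+1}-E_k|\le\kappa\big[(2/3)^{5k}+r^5(2/3)^{5(n-k)}\big],$$

with $\kappa$ independent of $k_0$, $r$ and $n$. These bounds add up to less than $1/20$ when $k_0$ is large and $r$ is small. The claim follows by induction.

The functions $u_n(\zeta)=z_n/\delta=(b/\zeta)e^{E_n}$ are thus holomorphic and uniformly bounded on the annulus. So are the functions $\tilde u_n$ obtained from $\bar c$. Along a subsequence they converge to holomorphic functions $u$ and $\tilde u$. Both are nonconstant, because their moduli lie within a factor $e^{1/10}$ of $|b/\zeta|$.

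Hence $u^{-1}(\mathcal B)$ and $\tilde u^{-1}(\mathcal B)$ are open and dense in the annulus. Fix $\zeta$ in both. For large $n$ in the subsequence, $u_n(\zeta)$ and $\tilde u_n(\zeta)$ lie in a fixed compact subset of $\mathcal B$, and (∗) completes the proof. $\square$

Fix this $\varepsilon$. Its 60 preimages under $t$ are simple, and $\mathcal I$ permutes them simply transitively. Following the idea of [5], we now change coordinates so that they solve an arbitrary icosahedral equation.

**Lemma 8** *There are a rational function $G(a,z)$ and a finite set $\Sigma\subset\mathbb C$ with the following properties.*

*(a) For $a\notin\Sigma$, the function $G(a,\cdot)$ has 60 zeros. They are finite and simple, and $G$ is defined at them. The map $H[G(a,\cdot)]$ depends continuously on $a$, uniformly on the sphere, and all its critical points are attracted to these zeros.*

*(b) In the situation of Lemma 3, $t(y)\in K'\setminus\mathbb C$. The zeros of $G(t(y),\cdot)$ are conjugate over $K'$, and each of them generates $K'(y)$.*

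*Proof.* Let $M_y$ be the Möbius map that sends $0,1,\infty$ to $y$, $H_0(y)$, $H_\varepsilon(y)$. These are three distinct nonconstant rational functions of $y$, and each commutes with $\mathcal I$. So $M_{\gamma y}=\gamma M_y$ for $\gamma\in\mathcal I$. The function $t(M_y(z))-\varepsilon$ is therefore invariant under $y\mapsto\gamma y$, and it can be written as $G(t(y),z)$.

Let $\Sigma$ consist of $0$, $1$ and the finite values $t(y)$ for which $M_y$ degenerates or $t(M_y(\infty))=\varepsilon$. If $a=t(y)\notin\Sigma$, then $y$ is locally a holomorphic function of $a$, and $H[G(a,\cdot)]=M_y^{-1}H_\varepsilon M_y$ by (6). So (a) follows from Lemma 7.

In (b), $t(y)$ is fixed by the Galois group, and it is nonconstant because $y\notin\mathbb C$. The zeros are the elements $M_y^{-1}(\zeta)$ with $t(\zeta)=\varepsilon$. The automorphism $y\mapsto\gamma y$ sends $M_y^{-1}(\zeta)$ to $M_y^{-1}(\gamma^{-1}\zeta)$. Hence the Galois group permutes the zeros simply transitively. $\square$

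We can now prove the converse of Theorem 1.

**Theorem 2** *If $\Gamma$ is nearly solvable, there is a system (1) whose Block-Halley method solves $P$ for every $p\in\{1,2,\dots,\infty\}$. If $\Gamma$ is solvable, there is a system, polynomial in $x$, whose Block-Newton method does so. In both cases (G1)–(G3) hold for every $v$ outside a proper algebraic subset and almost every $x^0$. For $p=1$ the convergence is superlinear.*

*Proof.* Let $L$ be the splitting field of $P$. We enlarge $K_0$ step by step. If the current field $K$ does not contain $L$, then $\mathrm{Gal}(LK/K)$ is a nontrivial subgroup of $\Gamma$. It has a quotient that is cyclic of prime order $\ell$ or is $A_5$.

In the first case we adjoin the corresponding extension, which by Kummer theory is generated by a root of an irreducible polynomial $z^\ell-a$. In the second case we apply Lemmas 3 and 8: we adjoin a square root, if necessary, and then a zero of $G(a,\cdot)$. Either way, the order of $\mathrm{Gal}(LK/K)$ decreases.

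We obtain fields $K_i=K_{i-1}(\xi_i)$, $1\le i<m$, with $L\subset K_{m-1}$. Here $\xi_i$ is a zero of $f_i(a_i,\cdot)$, where $a_i\in K_{i-1}$ and $f_i(a,z)$ is $z^\ell-a$ or $G(a,z)$. All the zeros of $f_i(a_i,\cdot)$ are conjugate over $K_{i-1}$. If $\Gamma$ is solvable, $G$ does not occur. Let $\Sigma_i$ be $\{0\}$ or $\Sigma$, according to the type of $f_i$, so that $a_i\notin\Sigma_i$. Let $a_m\in K_{m-1}$ be a root of $P$.

Write $a_i=A_i(v,\xi_1,\dots,\xi_{i-1})$, with $A_i\in K_0[x_1,\dots,x_{i-1}]$, and define

$$F_i=f_i\big(A_i(v,\bar x_{i-1}),x_i\big)\quad(i<m),\qquad F_m=x_m-A_m(v,\bar x_{m-1}).$$

For $v$ outside a proper algebraic subset, the coefficients of the $A_i$ are defined, and the solutions of the first $i$ equations are exactly the specializations of the conjugates of $(\xi_1,\dots,\xi_i)$. After enlarging that subset, we have $A_i\notin\Sigma_i$ at every solution for $i<m$, and $P(v,A_m)=0$ at every solution. All these solutions are regular, with $\theta_i=0$. Fix such a $v$.

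We prove by induction on $i<m$ that, for almost every $\bar x_i^0$, the first $i$ components are well defined and converge to a solution of the first $i$ equations.

Suppose that $p$ is finite. The map $\bar x_{i-1}^0\mapsto\bar x_{i-1}^k$ is a dominant rational map, since it is triangular and each component is nonconstant in its own variable. The condition $A_i(v,\cdot)\in\Sigma_i$ defines a proper algebraic subset. Hence, for almost every $\bar x_{i-1}^0$, all the numbers $a^k=A_i(v,\bar x_{i-1}^k)$ lie outside $\Sigma_i$, and by the inductive hypothesis they converge to some $a^*\notin\Sigma_i$.

The $i$-th component is then driven by the Newton or Halley maps of $f_i(a^k,\cdot)$, each repeated $p$ times. These converge uniformly on the sphere to the map of $f_i(a^*,\cdot)$. For Newton steps, Lemma 6(ii) applies. For Halley steps, Lemma 6(i) applies, by (8) and Lemma 8(a). Only countably many $x_i^0$ have an orbit that hits $\infty$. So, for almost every $x_i^0$, the steps are defined and $x_i^k$ converges to a zero of $f_i(a^*,\cdot)$. Fubini's theorem completes the inductive step. For $p=\infty$ the same argument applies with $a^k=a^*$.

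The last equation is linear in $x_m$, so both methods set $x_m$ equal to the current value of $A_m$. Its limit is a root of $P$. Finally, the forcing terms $|\theta_i|$ tend to zero along the sequence. For $p=1$, superlinear convergence follows from [8, Theorem 2], whose assumptions (A1)–(A4) hold at every regular solution. $\square$

When $v$ is the vector of coefficients of a monic polynomial of degree $d$, we have $\Gamma=S_d$, and the two theorems give the following.

**Corollary 1** *Let $p\in\{1,2,\dots,\infty\}$. In the sense of (G1)–(G3), the general polynomial of degree $d$ is solved by a Block-Newton method if and only if $d\le4$. It is solved by a rational Block Inexact-Newton method if and only if $d\le5$, and then also by a Block-Halley method.*

For the quintic, four equations suffice: two square roots, one equation $G=0$ and one linear equation.

## 5 Conclusions

For general convergence, the number of iterations per block is irrelevant, while the choice of the step is not. However the quintic is rewritten as a rational reducible system with scalar blocks, there is an open set of data and initial points on which the Block-Newton method fails to converge to a regular solution that yields a root. With Halley steps and a suitable system, the failures form a null set. This concerns what can be computed, and we make no claim about efficiency.

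The gain comes from the behavior far from the solution. If a rational method satisfies $|\theta_i|\le\eta$ *everywhere*, then $\theta_i$ is constant by Liouville's theorem, and Theorem 1 confines the method to solvable groups. Halley's method satisfies the Inexact-Newton criterion only near the solution, which is all that the local theory requires.

Two questions remain open. Theorem 1 shows that König steps of even order cannot solve the quintic, and Theorem 2 that steps of order 3 can. The parity argument gives no obstruction for the odd orders $q\ge5$, but we have not constructed convergent examples for them. Also, our obstruction uses the regularity of the limit. We do not know whether the Block-Newton method can compute more when it is allowed to converge to a singular solution.
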